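# Identifying the Heights in Cone Embedding: Sharp Bounds and Exact Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cone embedding represents the hierarchical level of a data point by its height in a metric cone. Takehara and Kobayashi stated that the pairwise distances leave at most four candidates for the heights of $n$ non-aligned points. They also showed that the heights are unique in general position, or when all pairs of points are far apart. The bound of four is false for every $n\ge4$. In this paper, we determine the structure of every finite candidate set that violates it, and we strengthen both uniqueness statements: 1) a finite candidate set has at most $n+1$ elements, and at most $d+3$ over $\mathbb R^d$; 2) the ambiguous height vectors form a set of dimension at most three, whatever the positions; 3) for $n\ge5$ generic positions, every height vector has at most two candidates, and all height vectors are identifiable if and only if each point is far from one other point. The bounds $n+1$, $d+3$ and three are attained.

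---

Hierarchies in graph data are often read from a radial coordinate of an embedding. Such a reading is meaningful only if the learned distances determine that coordinate. The cone embedding of Takehara and Kobayashi [2021] keeps pretrained positions $z_1,\dots,z_n$ in a space $Z$ fixed, and learns one height per point in the metric cone over $Z$. Its theoretical support is their identifiability theorem, which leaves two problems.

The first is the number of candidates. Their proof treats three points and then assumes that more points cannot produce more solutions. But an added point brings an added unknown, and one solution may extend in two ways. Consequently, their argument does not bound the number of candidates for $n\ge4$.

The second is the range of the uniqueness statements. One of them discards a null set of heights, with no further estimate of its size. The other requires the cone parameter $\beta$ to be at most twice the *smallest* distance in the data, which becomes more restrictive as points are added.

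In this paper, we solve the first problem by showing that five or more candidates arise in only two ways: from a circle through the apex, or from an orthocentric configuration. For the second, we find the largest possible dimension of the exceptional set and, for generic positions, the exact range of admissible $\beta$.

Section 1 reviews earlier work and Section 2 states the result. Section 3 gives the extremal examples, and Section 4 lists open questions. The proofs are in the appendices.

## 1 Related Work

### 1.1 Cone Embedding

Theorem 1 of Takehara and Kobayashi [2021] has three parts:

- (a) There are at most four candidates if $n\ge3$ and the positions are not on one geodesic.
- (b) The heights are unique if $n\ge4$ and the positions and heights are general.
- (c) The heights are unique if all pairwise distances are at least $\beta/2$.

We correct (a) and strengthen (b) and (c). Part (d) of our theorem extends their monotonicity argument from triangles to odd cycles.

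### 1.2 Perspective-$n$-Point Problems

For the unit sphere $Z=S^2$ and $\beta=\pi$, the question is the distance-based perspective-$n$-point problem of computer vision. The bound of four for three rays goes back to Grunert; see Haralick et al. [1994]. Its exceptional case, in which the camera lies on the circle through the three points, is also classical. Nikitenko et al. [2026] give a complete count for three coplanar rays.

For four rays, Hu and Wu [2002] showed that the maximum is five, which already conflicts with part (a) above. Tang [2005] gave necessary conditions and a configuration for five solutions. Wu and Hu [2006] obtained upper bounds for $n$ rays. Lehavi and Osserman [2025] derived a quadratic equation for each squared depth of four points and proved generic uniqueness.

These works concern rays in $\mathbb R^3$, and we claim no novelty for the count when $n=3$ or $Z=S^2$. In a general metric cone, the angles need not be realizable by rays in any Euclidean space, and the number of candidates is unbounded.

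### 1.3 Rigidity of Frameworks

Cruickshank et al. [2022] characterize generic global rigidity for points constrained to lines. Their hypotheses exclude three concurrent lines, whereas all our rays meet at the apex and our heights are arbitrary.

We borrow several ideas. Passing to the sum and difference of two solutions is the averaging method of rigidity theory [Connelly and Whiteley, 2010]. The elliptic functions in Section 3.2 are suggested by their use for flexible polyhedra [Gaifullin, 2013]. Lemma 4 uses compatible splits in the sense of Buneman [1971]. Lemma 5 is a sign-counting argument of the kind used for oscillation matrices [Gantmacher and Krein, 2002].

## 2 Methods

### 2.1 Metric Cone

Let $Z$ be a metric space and $\beta>0$. Let $z_1,\dots,z_n\in Z$ be distinct, with $n\ge3$. (Remark 7 treats repeated positions.) Put

$$\theta_{ij}=\pi\min\{d_Z(z_i,z_j)/\beta,\,1\},\qquad c_{ij}=\cos\theta_{ij}\in[-1,1)\qquad(i\neq j).$$

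The cone distance between $(z_i,t_i)$ and $(z_j,t_j)$ is $\beta\sqrt{q_{ij}(t)}$, where

$$q_{ij}(t)=t_i^2+t_j^2-2c_{ij}t_it_j .$$

The *candidates* for $t\in[0,\infty)^n$ are the elements of

$$F(t)=\{t'\in[0,\infty)^n:\ q_{ij}(t')=q_{ij}(t)\text{ for all }i\ne j\}.$$

We call $t$ *ambiguous* if $|F(t)|>1$. Cone embedding restricts the heights to $[0,1]$. Our upper bounds remain valid under this restriction, and our examples can be scaled to satisfy it.

For $t,t'\in[0,\infty)^n$, write $u=t-t'$ and $s=t+t'$. Then $t'\in F(t)$ if and only if

$$u_i(s_i-c_{ij}s_j)+u_j(s_j-c_{ij}s_i)=0\qquad(i\ne j).\tag{1}$$

### 2.2 Identifiability of the Heights

**Theorem 1.**

**(a)** Unless the distances are those of points on a circle through the apex, there are at most $n+1$ candidates, and at most $d+3$ when $Z=\mathbb R^d$. If there are more than four, they form an "orthocentric star". Both bounds are sharp, the second for each $d\ge2$.

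**(b)** For all positions, the ambiguous height vectors form a set of dimension at most three. This is sharp for every $n$.

**(c)** Let $n\ge5$ and let the positions be "generic". Then every height vector has at most two candidates, and two candidates differ in only one height. No height vector is ambiguous if and only if each position is at distance at least $\beta/2$ from some other position.

**(d)** For arbitrary positions, join two points when their distance is at least $\beta/2$. If no component of this graph is bipartite, then no height vector is ambiguous.

Appendix C gives the rigorous statement. It also shows that almost every configuration in $\mathbb R^d$, $d\ge2$, is generic.

By (a), a bound independent of $n$ does hold over a Euclidean space, but it depends on the dimension. The proof also shows when the bound of four can be kept. A finite candidate set can be larger only if four positions lie pairwise within $\beta/3$ and satisfy

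$$c_{ij}c_{kl}=c_{ik}c_{jl}=c_{il}c_{jk}.\tag{2}$$

By (b), the exceptional heights have codimension at least $n-3$, even when the positions lie on a geodesic.

### 2.3 Choice of the Hyperparameter

The earlier sufficient condition for uniqueness of all height vectors is $\beta\le2\min_i\min_{j\ne i}d_Z(z_i,z_j)$. For $n\ge5$ generic positions, (c) replaces it with the necessary and sufficient condition

$$\beta\le2\min_i\max_j d_Z(z_i,z_j).\tag{3}$$

Thus the admissible range of $\beta$ is set by the radius of the data rather than by its closest pair.

## 3 Examples

### 3.1 Configurations with $n+1$ Candidates

Take the vertices of a regular tetrahedron in $\mathbb R^3$, scaled so that every $c_{ij}=3/4$. The vector $(1,1,1,1)$ and the four permutations of $(\frac12,1,1,1)$ all give $q_{ij}=\frac12$ for every pair. These are five candidates.

More generally, suppose that $c_{jk}=\gamma_j\gamma_k$ for $j\ne k$, where $\gamma_j\ge1/\sqrt2$ and $\gamma_j\ne1$. Set $t_j^*=1/\gamma_j$. When $t_k=t_k^*$, the function $q_{jk}$ is symmetric in $t_j$ about $c_{jk}t_k^*=\gamma_j$, and this center does not depend on $k$. Replacing any one $t_j^*$ by $2\gamma_j-1/\gamma_j\ge0$ therefore gives a different candidate. Hence $|F(t^*)|\ge n+1$.

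Now let $d\ge2$. In $\mathbb R^d$, or in the unit sphere $S^d$ with $\beta=\pi$, take the $d+1$ vertices and the center of a small regular simplex. Let $\theta$ be the angle between two vertices and $r$ the angle between the center and a vertex.

- In $\mathbb R^d$, we have $r^2=\frac{d}{2d+2}\theta^2$.
- In $S^d$, we have $\cos\theta=\cos^2r-\frac1d\sin^2r$.

In both cases $\cos^2r>\cos\theta\ge\frac12$ for small $\theta$. So we may take $\gamma=\sqrt{\cos\theta}<1$ at the vertices and $\gamma=\cos r/\sqrt{\cos\theta}>1$ at the center.

For $3\le n\le d+2$, keep $n$ of these points, including three vertices. An equilateral triple does not embed in a line, so Theorem 6(a) below shows that there are exactly $n+1$ candidates. For $n=d+2$, this number is $d+3$.

### 3.2 A Three-Dimensional Ambiguous Set

Fix a modulus in $(0,1)$ for the Jacobi elliptic functions, with quarter period $K$. Choose $0=\phi_1<\dots<\phi_n<K$.

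The amplitude $\operatorname{am}$ is increasing and concave on $[0,K]$, with $\operatorname{am}0=0$ and $\operatorname{am}K=\pi/2$. Hence $\frac\beta\pi\operatorname{am}|\phi_i-\phi_j|$ is a metric. Like every $n$-point metric, it embeds in the length space $Z=(\mathbb R^n,\|\cdot\|_\infty)$. For these positions, $c_{ij}=\operatorname{cn}(\phi_i-\phi_j)$.

For $(\alpha,\varepsilon,\psi)$ near $(1,0,0)$, put

$$v_i=\phi_i+\psi,\qquad s_i=\alpha\operatorname{cn}v_i,\qquad u_i=\varepsilon\,\frac{\operatorname{sn}v_i}{\operatorname{dn}v_i}.$$

Apply the addition formula $\operatorname{cn}(x-y)=\operatorname{cn}x\operatorname{cn}y+\operatorname{sn}x\operatorname{sn}y\operatorname{dn}(x-y)$ with $x=v_j$ and $y=v_j-v_i$. It gives

$$u_i(s_i-c_{ij}s_j)=\alpha\varepsilon\operatorname{sn}v_i\operatorname{sn}v_j\operatorname{sn}(v_j-v_i).$$

The right side is antisymmetric in $i,j$, so (1) holds. Both vectors $(s\pm u)/2$ are positive, so $t=(s+u)/2$ is ambiguous whenever $\varepsilon\ne0$.

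At $(1,0,0)$, the Jacobian determinant of $(2t_1,2t_2,2t_3)$ with respect to $(\alpha,\varepsilon,\psi)$ is

$$\operatorname{sn}\phi_2\operatorname{sn}\phi_3\left(\frac{\operatorname{dn}\phi_2}{\operatorname{dn}\phi_3}-\frac{\operatorname{dn}\phi_3}{\operatorname{dn}\phi_2}\right)\ne0 .$$

The ambiguous set therefore contains a three-dimensional manifold, for every $n\ge3$.

## 4 Discussion and Future Works

We have determined 1) the largest finite number of candidates, in terms of either the sample size or the Euclidean dimension, 2) the largest dimension of the ambiguous set, and 3) the exact range of $\beta$ that excludes ambiguity for generic positions.

Three questions remain. We have not determined whether the bound $d+3$ also holds over hyperbolic space. We have not determined whether $n\ge5$ is needed in (c). Finally, our results assume exact distances, and stability estimates would be needed for distances learned with error.

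## A Derivation of the Structure of the Candidate Set

Fix a height vector. Write $F$ for its candidate set and $a_{ij}$ for the common value of $q_{ij}$ on $F$. For a set $I$ of indices, let $F_I\subset\mathbb R^I$ be the projection of $F$.

The data are *concyclic* if there are $\rho>0$ and real numbers $\phi_i$ such that

$$\theta_{ij}=|\phi_i-\phi_j|<\pi,\qquad a_{ij}=\rho^2\sin^2\theta_{ij}\qquad(i\ne j).\tag{4}$$

In particular, the positions are then isometric to a subset of a line. The name is explained by the identity

$$\cos^2x+\cos^2y-2\cos(x-y)\cos x\cos y=\sin^2(x-y).\tag{5}$$

It shows that the $a_{ij}$ are the squared distances between the plane points with polar coordinates $(\rho\cos\phi_i,\phi_i)$. These points lie on a circle through the origin.

The set $F$ is an *orthocentric star* if $F=\{t^*,t^{(1)},\dots,t^{(p)}\}$ and there are $\mu>0$ and disjoint nonempty sets of indices $B_1,\dots,B_p$ such that, whenever $j\in B_b$ and $k\notin B_b$,

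$$c_{jk}t_j^*t_k^*=\mu,\qquad t_k^{(b)}=t_k^*,\qquad t_j^{(b)}=\frac{2\mu}{t_j^*}-t_j^*\ne t_j^*.\tag{6}$$

In a flat cone, the first condition says that points from different blocks $B_b$ have the same inner product. The apex is then an orthocenter of one point from each block; see Edmonds et al. [2005] for this notion.

If some $a_{ij}=0$, every candidate has $t_i=t_j=0$ and $t_k=\sqrt{a_{ik}}$ for the other $k$, so $|F|=1$. In Lemmas 2 and 3 we therefore assume that all $a_{ij}>0$. Distinct elements of $F_I$ are then non-proportional when $|I|\ge2$, because they are nonnegative and give the same positive value of $q_{ij}$.

**Lemma 2.** *Let $|I|\ge3$, and let $P\subset\mathbb R^I$ be a two-dimensional subspace containing three elements of $F_I$. Then there are $\rho>0$ and $\phi_i$ satisfying (4) on $I$, and linear coordinates $(\xi,\eta)$ on $P$, such that on $P$*

$$t_i=\rho(\xi\cos\phi_i+\eta\sin\phi_i),\qquad q_{ij}=a_{ij}(\xi^2+\eta^2).$$

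**Proof.** A binary quadratic form is determined by its values at three pairwise non-proportional vectors. Hence $Q=(q_{ij}/a_{ij})|_P$ does not depend on the pair $i,j\in I$.

We have $q_{ij}(v)=(v_i-c_{ij}v_j)^2+(1-c_{ij}^2)v_j^2$ and $c_{ij}<1$. So $Q\ge0$, and $Q(v)=0$ forces $v_i=-v_j$ for all distinct $i,j\in I$. Since $|I|\ge3$, this gives $v=0$. Thus $Q$ is positive definite.

Choose coordinates in which $Q=\xi^2+\eta^2$ and one of the three given elements is $(1,0)$. Write $t_i=\xi\operatorname{Re}w_i+\eta\operatorname{Im}w_i$ with $w_i\in\mathbb C$. Then $\operatorname{Re}w_i\ge0$.

Evaluating the polynomial identity $q_{ij}=a_{ij}(\xi^2+\eta^2)$ at $(1,\mathrm i)$ gives

$$w_i^2+w_j^2-2c_{ij}w_iw_j=0,\qquad\text{that is,}\qquad w_i=e^{\pm\mathrm i\theta_{ij}}w_j.$$

So $w_i=\rho e^{\mathrm i\phi_i}$ with a common $\rho>0$ and $|\phi_i|\le\pi/2$, and $\theta_{ij}=|\phi_i-\phi_j|$. Evaluating at $(1,0)$ and using (5) gives $a_{ij}=\rho^2\sin^2\theta_{ij}$. Since $a_{ij}>0$, we have $\theta_{ij}<\pi$. $\square$

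We use a standard fact about conics. Let $m\in\{4,5\}$ distinct points of the real projective plane be given, no four of them collinear. Then the quadratic forms vanishing at them form a space of dimension $6-m$. Indeed, for each of the points, the others can be covered by two lines that avoid it, so the $m$ conditions are independent.

**Lemma 3.** *If $|F_I|\ge5$ for one triple $I$, then the data on all $n$ points are concyclic.*

**Proof.** Let $I=\{1,2,3\}$. The coefficients of the squares show that $q_{12},q_{13},q_{23}$ are linearly independent. Hence

$$\frac{q_{12}}{a_{12}}-\frac{q_{13}}{a_{13}},\qquad\frac{q_{12}}{a_{12}}-\frac{q_{23}}{a_{23}}$$

are two independent forms vanishing at five distinct projective points. Four of these points must be collinear. In other words, four elements of $F_I$ lie in a two-dimensional subspace $P$.

Apply Lemma 2 to $P$, and write $\ell_i(\xi,\eta)=\rho(\xi\cos\phi_i+\eta\sin\phi_i)$ for $i\in I$. The four elements have pairwise non-proportional coordinates $(\xi_r,\eta_r)$, $r=1,\dots,4$, on the unit circle. Extend them to candidates $t^{[r]}\in F$.

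Fix $k\notin I$. The four distinct projective points $[\xi_r:\eta_r:t_k^{[r]}]$ are zeros of the three forms

$$C_i(\xi,\eta,\zeta)=\zeta^2-2c_{ik}\ell_i\zeta+\ell_i^2-a_{ik}(\xi^2+\eta^2),\qquad i\in I.$$

These forms are linearly independent. To see this, suppose $\sum\lambda_iC_i=0$ with real $\lambda_i$. Evaluation at $(0,0,1)$ and $(1,\mathrm i,0)$ gives

$$\sum\lambda_i=0,\qquad\sum\lambda_ie^{2\mathrm i\phi_i}=0.$$

Since $0<|\phi_i-\phi_j|<\pi$, the numbers $e^{2\mathrm i\phi_i}$ are three distinct points of a circle. They are affinely independent, so $\lambda=0$.

By the fact about conics, the four projective points lie on a line. Its equation involves $\zeta$, because the vectors $(\xi_r,\eta_r)$ span $\mathbb R^2$. Thus $t_k^{[r]}$ is a linear function of $(\xi_r,\eta_r)$.

This holds for every $k$, so the four candidates lie in a two-dimensional subspace of $\mathbb R^n$. Lemma 2, applied to all indices, gives (4). $\square$

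**Lemma 4.** *If $|F|\ge5$ and each coordinate takes at most two values on $F$, then $F$ is an orthocentric star.*

**Proof.** Call $j$ *active* if coordinate $j$ takes two values, and let $m_j>0$ be their mean. Suppose two candidates differ in coordinate $j$ and share the value $\tau$ in coordinate $k$. The two values of coordinate $j$ are then the roots of $x^2-2c_{jk}\tau x+\tau^2-a_{jk}$, so

$$m_j=c_{jk}\tau.\tag{7}$$

Each active index splits $F$ into two nonempty *sides*. Group the active indices into blocks $B_1,\dots,B_p$ according to the split they define. Since $5\le|F|\le2^p$, we have $p\ge3$.

*Two blocks.* Let $j,k$ lie in different blocks, and consider the four intersections of a side of $j$ with a side of $k$. At least three are nonempty, because the splits differ. If all four were nonempty, (7) would hold for two values of $\tau$, giving $c_{jk}=0=m_j$.

So exactly one side $A_{jk}$ of $j$ and one side $A_{kj}$ of $k$ are disjoint. These sets depend only on the two blocks. Let $\tau_{jk}$ be the value of coordinate $j$ outside $A_{jk}$.

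Both sides of $j$ meet the complement of $A_{kj}$, so (7) gives $m_j=c_{jk}\tau_{kj}$. Likewise $m_k=c_{jk}\tau_{jk}$. Hence

$$m_j\tau_{jk}=m_k\tau_{kj}>0.\tag{8}$$

*Three blocks.* We claim that $A_{kj}=A_{kl}$ for all active $j,l$ outside the block of $k$. Otherwise these two sets are complementary, and $j,l$ lie in different blocks. Then $A_{jk}\subset A_{kl}$ and $A_{lk}\subset A_{kj}$, so $A_{jk}$ and $A_{lk}$ are disjoint. By uniqueness of the disjoint pair, $A_{jl}=A_{jk}$ and $A_{lj}=A_{lk}$. Now (8) gives

$$m_k\tau_{kj}=m_j\tau_{jk}=m_j\tau_{jl}=m_l\tau_{lj}=m_l\tau_{lk}=m_k\tau_{kl}.$$

Thus $\tau_{kj}=\tau_{kl}$, a contradiction.

*The star.* For $j\in B_b$, we may therefore write $A_b=A_{jk}$ and $t_j^*=\tau_{jk}$, with any active $k\notin B_b$. For inactive $j$, let $t_j^*$ be the constant value of that coordinate.

The sets $A_b$ are nonempty and pairwise disjoint. An element of $A_b$ differs from $t^*$ exactly on $B_b$, so $A_b$ has a single element $t^{(b)}$. A candidate in none of the $A_b$ equals $t^*$.

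Since $p\ge3$, any two indices $i,j$ avoid some block $B_b$, and then $q_{ij}(t^*)=q_{ij}(t^{(b)})=a_{ij}$. Hence $t^*\in F$.

By (8), $\mu=m_jt_j^*>0$ is the same for all active $j$. For $j\in B_b$ and $k\notin B_b$, applying (7) to $t^*$ and $t^{(b)}$ gives $m_j=c_{jk}t_k^*$. Together with $t_j^{(b)}=2m_j-t_j^*$, this is (6). $\square$

## B Derivation of the Dimension Bound

We use two classical extensions of Descartes' rule of signs [Pólya and Szegő, 1976, Part V, Chapter 1]. Zeros are ignored when sign changes are counted.

- **(D1)** A nonzero real sum $\sum_\nu b_\nu e^{\omega_\nu r}$ with $\omega_1<\omega_2<\cdots$ has at most as many real zeros as the finite sequence $(b_\nu)$ has sign changes.
- **(D2)** Let $h$ be continuous on $(0,\infty)$, and let $\int_0^\infty e^{-\sigma w}h(w)\,dw$ converge absolutely for all $\sigma>0$. As a function of $\sigma>0$, this integral has at most as many sign changes as $h$.

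For bounded continuous $h$ on $(0,\infty)$ and $\nu\in\{0,1\}$, put

$$T_\nu h(r)=\int_0^\infty\xi^\nu e^{-\xi^2}h(r\xi)\,d\xi=\frac1{2r^{\nu+1}}\int_0^\infty e^{-w/r^2}w^{(\nu-1)/2}h(\sqrt w)\,dw.$$

The function $T_\nu h$ is bounded and continuous. By (D2), it has at most as many sign changes as $h$.

**Lemma 5.** *Let $y_1,\dots,y_p\in\mathbb R^d$ and $\gamma_1,\dots,\gamma_p>0$. Suppose that $\gamma_j\gamma_k<1$ and $\|y_j-y_k\|=\arccos(\gamma_j\gamma_k)$ for all $j\ne k$. Then $p\le d+2$.*

**Proof.** Order the indices so that $\gamma_1\le\dots\le\gamma_p$, and suppose $p\ge d+3$. Then $y_1,\dots,y_{p-1}$ are affinely dependent. So there is $\lambda\ne0$ with

$$\sum_{k<p}\lambda_k=0,\qquad\sum_{k<p}\lambda_ky_k=0.$$

Consequently $\kappa=\sum_{k<p}\lambda_k\|y-y_k\|^2$ does not depend on $y$. Let $N\ge1$ be the number of sign changes of $(\lambda_1,\dots,\lambda_{p-1})$. Define

$$f(w)=\arccos^2w,\qquad g(x)=\sum_{k<p}\lambda_kf(x\gamma_k)-\kappa\qquad(0<x\le\gamma_p).$$

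All arguments of $f$ here lie in $(0,1)$. We count the sign changes of $g'$ in two ways.

*Lower bound.* Taking $y=y_j$ and $y=y_p$ in the definition of $\kappa$ gives

$$g(\gamma_j)=\lambda_jf(\gamma_j^2)\quad(j<p),\qquad g(\gamma_p)=0,$$

where $f(\gamma_j^2)>0$. So indices with equal $\gamma_j$ have equal $\lambda_j$, and $\lambda_j=0$ if $\gamma_j=\gamma_p$.

Hence there are points $x_0<\dots<x_N<\gamma_p$ at which $g$ is nonzero and alternates in sign. Put $x_{N+1}=\gamma_p$. For $0\le i\le N$, the difference $g(x_{i+1})-g(x_i)$ has the sign of $-g(x_i)$. By the mean value theorem, $g'$ has at least $N$ sign changes.

*Upper bound.* Integrating a Gaussian over a plane sector of angle $\theta\in(0,\pi)$ in oblique coordinates gives

$$\int_0^\infty\!\!\int_0^\infty e^{-\xi^2-\eta^2-2\xi\eta\cos\theta}\,d\xi\,d\eta=\frac{\theta}{2\sin\theta}=-\frac14f'(\cos\theta).$$

With $\Phi(r)=\sum_{k<p}\lambda_ke^{-2\gamma_kr}$, it follows that $g'=2T_0T_0\Phi'$ on $(0,\gamma_p)$.

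Merging the terms of $\Phi$ with equal exponents leaves a nonzero coefficient sequence with $N$ sign changes. By (D1), $\Phi$ has at most $N$ real zeros. One of them is $r=0$, so $\Phi$ has at most $N-1$ sign changes on $(0,\infty)$.

Since $\Phi(0)=0$, integration by parts gives $T_0\Phi'(r)=\frac2rT_1\Phi(r)$. Therefore $T_0\Phi'$, and then $g'$, has at most $N-1$ sign changes. This contradicts the lower bound. $\square$

## C Identifiability of the Heights

Call the positions *generic* if the numbers $c_{ij}$, over the pairs $i<j$ with $d_Z(z_i,z_j)<\beta$, are algebraically independent over $\mathbb Q$. This is a condition on the positions and $\beta$ alone.

**Theorem 6 (rigorous form of Theorem 1).** *Let $Z$ be a metric space, $\beta>0$, $n\ge3$, and let $z_1,\dots,z_n\in Z$ be distinct.*

**(a)** *For every $t\in[0,\infty)^n$, the set $F(t)$ is infinite if and only if the data are concyclic. If $5\le|F(t)|<\infty$, then $F(t)$ is an orthocentric star. A finite $F(t)$ has at most $n+1$ elements. It has at most $d+3$ elements if $Z=\mathbb R^d$, or if $Z=S^d$ and $\beta=\pi$. In both spaces, the value $n+1$ occurs whenever $d\ge2$ and $3\le n\le d+2$.*

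**(b)** *The set of ambiguous $t$ is semialgebraic and has dimension at most three. For every $n$, equality holds for suitable positions in a normed space.*

**(c)** *Let $n\ge5$ and let the positions be generic. Then $|F(t)|\le2$ for every $t$. Equality holds if and only if there are an index $k$ and $m>0$ with*

$$c_{ik}t_i=m\quad\text{for all }i\ne k,\qquad t_k\le2m,\qquad t_k\ne m.\tag{9}$$

*The second candidate is then obtained by replacing $t_k$ with $2m-t_k$. No $t$ is ambiguous if and only if (3) holds. For $Z=\mathbb R^d$ with $d\ge2$, Lebesgue-almost every choice of positions is generic.*

**(d)** *Let $G$ be the graph on $\{1,\dots,n\}$ whose edges are the pairs with $d_Z(z_i,z_j)\ge\beta/2$. If every component of $G$ contains an odd cycle, then no $t$ is ambiguous.*

We first record some properties of two candidates $t,t'$, with $u$ and $s$ as in Section 2.1. Since $|u_i|\le s_i$, we have $s_i>0$ whenever $u_i\ne0$. Equation (1) can be rewritten as

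$$(u_i+u_j)(s_i+s_j)=(1+c_{ij})(u_is_j+u_js_i).\tag{10}$$

If $u_i=u_j\ne0$, then (10) forces $c_{ij}=1$. Hence

$$\text{the nonzero entries of }u\text{ are pairwise distinct.}\tag{11}$$

**Proof.** **(a)** Suppose (4) holds. By (5), the vector $(\rho\cos(\phi_i-\psi))_i$ is a candidate for every $\psi$ in $[\max\phi_i-\frac\pi2,\ \min\phi_i+\frac\pi2]$. This interval has positive length, so $F$ is infinite.

Suppose the data are not concyclic. We may assume that all $a_{ij}>0$. By Lemma 3, $|F_I|\le4$ for every triple $I$, so $F$ is finite. The bounds are clear if $|F|\le4$, so let $|F|\ge5$.

Whenever $|F_I|<|F|$, some index can be added to $I$ so that $|F_I|$ increases. A coordinate with three or more values would thus lie in a triple with $|F_I|\ge5$. So each coordinate takes at most two values. By Lemma 4, $F$ is an orthocentric star, and $|F|=p+1\le n+1$.

Choose one index from each block, relabel these as $1,\dots,p$, and put $\gamma_j=\sqrt\mu/t_j^*$. By (6) and the nonnegativity of the heights,

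$$c_{jk}=\gamma_j\gamma_k\quad(j\ne k),\qquad\gamma_j^2\ge\tfrac12.$$

In particular $\theta_{jk}\le\pi/3$. Since $p\ge4$, this also proves the assertion about (2).

If $Z=\mathbb R^d$, Lemma 5 with $y_j=\pi z_j/\beta$ gives $p\le d+2$.

If $Z=S^d$ and $\beta=\pi$, let $\gamma_p$ be the largest of the $\gamma_j$, so that $\gamma_j<1$ for $j<p$. The Gram matrix of $z_1,\dots,z_{p-1}\in\mathbb R^{d+1}$ is $(\gamma_j\gamma_k)+\operatorname{diag}(1-\gamma_j^2)$, which is positive definite. Again $p\le d+2$.

Section 3.1 shows that the bounds are attained.

**(b)** The ambiguous set is the image, under $(u,s)\mapsto(s+u)/2$, of the semialgebraic set defined by (1), $|u_i|\le s_i$ and $u\ne0$. It suffices to bound the dimension of the latter set. By symmetry, we consider only the part where $u_1\ne0$.

Equation (1) for the pair $i,k$ says that $(u_k,s_k)$ is a zero of

$$H_{ik}(U,S)=US-c_{ik}(u_iS+s_iU)+u_is_i=(U-c_{ik}u_i)(S-c_{ik}s_i)+(1-c_{ik}^2)u_is_i.$$

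*Case 1: $u_ks_k=u_1s_1$ for all $k$.* For $k\ne1$, the point $(u_k,s_k)$ lies on the hyperbola $US=u_1s_1\ne0$. It also satisfies the nontrivial affine equation $c_{1k}(u_1S+s_1U)=2u_1s_1$. So $(u_1,s_1)$ leaves at most two choices for each $k$, and this part has dimension at most two.

*Case 2: some index, say $2$, has $u_2s_2\ne u_1s_1$.* The quadruple $(u_1,s_1,u_2,s_2)$ satisfies the nontrivial polynomial equation (1), so it ranges over a set of dimension at most three. We show that it leaves at most two choices of $(u_k,s_k)$ for each $k\ge3$.

If $c_{1k}>-1$, then $H_{1k}=0$ is a nondegenerate hyperbola. The difference $H_{1k}-H_{2k}$ is an affine function with nonzero constant term. So there are at most two common zeros.

If $c_{1k}=-1$, then (10) gives $u_k=-u_1\ne0$, and $s_k$ solves

$$(u_k-c_{2k}u_2)S+s_2(u_2-c_{2k}u_k)=0.$$

Suppose both coefficients vanish. Then $u_k=c_{2k}u_2$, so $u_2\ne0$ and $s_2>0$, and hence $u_2=c_{2k}u_k$. This gives $c_{2k}=-1$ and $u_2=u_1$, contrary to (11). So there is at most one $s_k$.

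The domain of a semialgebraic map with finite fibers has the same dimension as its image. This proves the bound, and Section 3.2 shows that it is attained.

**(c)** Suppose two candidates differ in at least two coordinates. Choose a set $I$ of five indices containing two such coordinates. Let $h\in\{2,3,4,5\}$ be the number of $i\in I$ with $u_i\ne0$. Let $e$ be the number of pairs in $I$ with $u_i=-u_j\ne0$. By (11), these pairs are disjoint.

Equation (10) is homogeneous in $u$ and in $s$ separately. We may therefore rescale so that $u_i=s_i=1$ for one $i\in I$. The field $L=\mathbb Q(u_i,s_i:i\in I)$ is then generated by four of the $s_i$ and $h-e-1$ of the $u_i$. Its transcendence degree is at most $h+3-e$.

Exactly $10-\binom{5-h}2-e$ pairs in $I$ have $u_i+u_j\ne0$. For each of them, the left side of (10) is nonzero. Hence $c_{ij}\in L$ and $c_{ij}\ne-1$, and the latter means $d_Z(z_i,z_j)<\beta$. Genericity now gives

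$$10-\binom{5-h}2\le h+3.$$

For $h=2,3,4,5$, the left side is $7,9,10,10$ and the right side is $5,6,7,8$. This is a contradiction.

So any two distinct candidates differ in exactly one coordinate. Three such candidates would all differ in the same coordinate, which would give three roots of one quadratic equation. Thus $|F(t)|\le2$.

If $t$ and $t'$ differ only in coordinate $k$, then (1) is equivalent to $t_k+t_k'=2c_{ik}t_i$ for all $i\ne k$. This proves the criterion (9).

Condition (9) requires $c_{ik}>0$ for all $i\ne k$. Conversely, if some $k$ has this property, then $t_i=m/c_{ik}$ and $t_k=m/2$ satisfy (9) for any $m>0$. So an ambiguous vector exists exactly when some $z_k$ is at distance less than $\beta/2$ from all the other positions. This is the negation of (3).

It remains to prove the last assertion of (c). Let $\Omega\subset(\mathbb R^d)^n$ be the set of configurations of distinct points. It is open, and it is connected because $d\ge2$. A real-analytic function on $\Omega$ that is not identically zero has a null zero set.

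A nontrivial rational combination $\sum_{i<j}r_{ij}\|z_i-z_j\|$ is analytic on $\Omega$. If it vanished on $\Omega$, it would vanish everywhere by continuity. But if $r_{ij}\ne0$, it is not differentiable at a configuration where only $z_i$ and $z_j$ coincide. Since there are countably many such combinations, some $z^0\in\Omega$ has rationally independent distances.

Put $C(z)=\big(\cos(\pi\|z_i-z_j\|/\beta)\big)_{i<j}$. By Kronecker's theorem, $\{C(\tau z^0):\tau>0\}$ is dense in $[-1,1]^{\binom n2}$. So for each nonzero rational polynomial $R$, the analytic function $R\circ C$ is not identically zero on $\Omega$. Outside a countable union of null sets, the entries of $C(z)$ are therefore algebraically independent. The $c_{ij}$ with $\|z_i-z_j\|<\beta$ are among these entries.

**(d)** On an edge of $G$ we have $c_{ij}\le0$, so $q_{ij}$ is strictly increasing in each variable on $[0,\infty)^2$. For two candidates, this gives $\operatorname{sgn}u_i=-\operatorname{sgn}u_j$, where $\operatorname{sgn}0=0$. Thus $u$ vanishes on every odd cycle, and hence on the component containing it. $\square$

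**Remark 7.** The bounds $n+1$ and $d+3$ for finite candidate sets also hold when positions are repeated, provided that at least three positions are distinct.

Points with the same position and height can be merged. So suppose that $z_1=z_2$ and $a_{12}>0$. We claim that one coordinate is constant on $F$.

- If $0<\theta_{1k}<\pi$ for some $k$, then $t_k\sin\theta_{1k}$ is the altitude of a plane triangle with base $\sqrt{a_{12}}$ and other sides $\sqrt{a_{1k}},\sqrt{a_{2k}}$. So $t_k$ is constant.
- Otherwise there are $z_k\ne z_l$ with $\theta_{1k}=\theta_{1l}=\pi$. Any two candidates then have $u_k=u_l=-u_1$, and (10) for the pair $k,l$ forces $u_1=0$.

Given a constant coordinate, every other coordinate solves a fixed quadratic equation. So Lemma 4, whose proof does not use distinctness, applies when $|F|\ge5$.

Representatives $j,k$ of different blocks have distinct positions. Otherwise a third block would give $\gamma_j=\gamma_k$, so $\gamma_j^2=c_{jk}=1$, contrary to (6). The rest of the proof of (a) is unchanged.
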